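# Cancellation in second order subexponential tails: limits of the converse theorem and of tail equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a locally long-tailed distribution on $[0,\infty)$ with finite mean, and let the number $N$ of summands in a random sum satisfy $0<EN(N-1)<\infty$. Lin proved that the second order tail expansion of this sum forces $F$ to be second order subexponential, provided that $\overline F^2(x)/F(x,x+1]\to0$. We show that for every heavy-tailed $N$ of this kind the converse becomes false as soon as the upper limit of this ratio is allowed to be positive, however small. The proviso is superfluous if $N$ is light-tailed or $F(x,x+1]$ is almost decreasing.

We also construct second order subexponential distributions for which the ratio is unbounded. They show that the class is not closed under asymptotic equivalence of densities, and that the order of the perturbation in Lin's tail equivalence theorem is best possible for the class. For these distributions the second order expansion of $X_1+cX_2$ fails for every positive $c\ne1$.

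## 1. Introduction

Let $X_1,X_2,\dots$ be independent random variables with common distribution $F$ on $[0,\infty)$ and finite mean $\mu$. Put $S_0=0$ and $S_n=X_1+\dots+X_n$. For an independent counting variable $N$ with $p_n=P(N=n)$, the law $G=\sum_n p_nF^{n*}$ of $S_N$ is called subordinate to $F$. We always assume
$$0<a:=\tfrac12EN(N-1)<\infty .$$
We call $N$ light-tailed if $E\zeta^N<\infty$ for some $\zeta>1$, and heavy-tailed otherwise. All distributions are on $[0,\infty)$, and unspecified limits are for $x\to\infty$. Write
$$h(x)=F(x,x+1],\qquad R_n(x)=\overline{F^{n*}}(x)-n\overline F(x),\qquad R(x)=\overline G(x)-EN\,\overline F(x).$$

Following Asmussen, Foss and Korshunov [1], we write $F\in\mathscr L_{loc}$ if $F(x+y,x+y+t]\sim F(x,x+t]$ for each $t>0$, locally uniformly in $y$. We write $F\in\mathscr S_{loc}$ if, in addition, $F^{2*}(x,x+t]\sim2F(x,x+t]$ for each $t>0$. A density $f$ is long-tailed if $f(x+y)\sim f(x)$ locally uniformly in $y$, and subexponential if also $f*f\sim2f$.

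Lin [6] introduced the second order subexponential class
$$\mathscr S_2=\{F\in\mathscr S_{loc}:\ \mu<\infty,\ R_2(x)\sim2\mu h(x)\}.$$
Extending work of Omey and Willekens [8], he proved the following.

**Theorem 1.1** (Lin [6, Theorem 2.1 and Proposition 2.3]).

*(1) If $F\in\mathscr S_2$ and $N$ is light-tailed, then*
$$R(x)\sim2a\mu\,h(x).\tag{1.1}$$

*(2) If $F\in\mathscr L_{loc}$ satisfies (1.1) and*
$$\overline F^2(x)=o(h(x)),\tag{1.2}$$
*then $F\in\mathscr S_2$.*

*(3) If $F\in\mathscr S_2$, and $H$ is a distribution such that $(\overline H-K\overline F)/h$ has a finite limit for some $K>0$, then $H\in\mathscr S_2$.*

The restrictions in (2) and (3) have no counterpart in the first order local theory. Call $H$ *locally equivalent* to $F$, with constant $K>0$, if $H(x,x+t]\sim KF(x,x+t]$ for all $t>0$. Theorem 2(ii) and Lemma 1 of [1] give:

* **(A)** If $F\in\mathscr L_{loc}$ and $G$ is locally equivalent to $F$ with constant $EN$, then $F\in\mathscr S_{loc}$, whether or not $N$ is light-tailed.
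* **(B)** The class $\mathscr S_{loc}$ is closed under local equivalence.

Later second order results carry similar restrictions. Watanabe [9, Theorem 1.1(iii)] assumes (1.2) in his converse for infinitely divisible laws. Geng, Wang and Yang [4], following Lin [7], study real-valued and weighted summands under the assumption that $h$ is almost decreasing. This means $h^*=O(h)$, where $h^*(x)=\sup_{y\ge x}h(y)$. We know of no published result deciding whether these restrictions are needed for nonnegative summands, or whether a member of $\mathscr S_2$ can violate (1.2).

The purpose of this paper is to find how far parts (2) and (3) can be improved. The obstruction is a cancellation. The remainder $R(x)$ is the probability that the sum exceeds $x$ while no summand does, minus a term asymptotic to $a\overline F^2(x)$. At the bottom of a valley of the density, both terms can be much larger than $h(x)$ while their difference still obeys (1.1).

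Densities with valleys were used for first order counterexamples by Watanabe and Yamamuro [10] and by Jiang, Wang and Cui [5]. Here each valley is paired with a long plateau whose mass is tuned to produce the cancellation. Section 2 states the results and Section 3 proves them.

## 2. Main results

Throughout, $\omega:[0,\infty)\to[1,\infty)$ is an arbitrary function tending to infinity. Our first result shows that (1.2) is sharp for each heavy-tailed $N$. No regularity of $\{p_n\}$ is assumed.

**Theorem 2.1.** *Let $N$ be heavy-tailed with $EN^2<\infty$, and let $\theta\in(0,\infty]$. There is a distribution $F$, depending on $N,\theta,\omega$, with finite mean and a continuous subexponential density, such that (1.1) holds,*
$$h^*=O(\omega h),\qquad \limsup_{x\to\infty}\frac{\overline F^2(x)}{h(x)}=\theta,$$
*and*
$$\liminf_{x\to\infty}\frac{R_n(x)}{h(x)}=n(n-1)\Big(\mu-\frac\theta2\Big)\qquad\text{for every }n\ge2 .$$
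*In particular $F\notin\mathscr S_2$.*

Thus the expansion can hold for the random sum and fail for every fixed number $n\ge2$ of summands. The next proposition shows that neither the heavy tail of $N$ nor the unboundedness of $\omega$ can be given up.

**Proposition 2.1.** *Let $F\in\mathscr L_{loc}$ have finite mean and satisfy (1.1).*

*(1) Then $\overline F^2=o(h^*)$. Hence $F\in\mathscr S_2$ if $h$ is almost decreasing.*

*(2) If $N$ is light-tailed, then $F\in\mathscr S_2$.*

Part (2) is a standard inversion argument in the manner of Chover, Ney and Wainger [2] and Watanabe [9]. We include it only to delimit Theorem 2.1. Together they give:

**Corollary 2.1.** *For a given $N$ with $0<a<\infty$, condition (1.2) can be deleted from Theorem 1.1(2) if and only if $N$ is light-tailed.*

We turn to tail equivalence. Here the threshold is boundedness of $\overline F^2/h$.

**Theorem 2.2.** *Let $F\in\mathscr S_2$.*

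*(1) All distributions locally equivalent to $F$ belong to $\mathscr S_2$ if and only if $\overline F^2=O(h)$.*

*(2) If $H$ is locally equivalent to $F$ with constant $K$ and $\overline H-K\overline F=O(h)$, then $H\in\mathscr S_2$.*

Part (2) follows from Lin's argument for Theorem 1.1(3). Our second construction shows that its bound cannot be enlarged for the class as a whole.

**Theorem 2.3.** *There is $F\in\mathscr S_2$, depending on $\omega$, with a long-tailed density $f$ and with $h^*=O(\omega h)$, such that:*

*(1) $\limsup\overline F^2(x)/h(x)=\infty$;*

*(2) some distribution $H\notin\mathscr S_2$ has a density asymptotic to $f$ and satisfies $\overline H-\overline F=O(\omega h)$;*

*(3) for every $c>0$ with $c\neq1$,*
$$\limsup_{x\to\infty}\frac{P(X_1+cX_2>x)-\overline F(x)-\overline F(x/c)}{h(x)+h(x/c)}=\infty .$$

**Remark 2.1.** For $F\in\mathscr S_2$ with almost decreasing $h$, the weighted Kesten inequality [4, Lemma 6.1] bounds the ratio in (3). By Theorem 2.3, almost decrease cannot be relaxed there to $h^*=O(\omega h)$, even for two nonnegative summands with fixed weights.

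## 3. Proofs

We use two facts from [6, Lemmas 3.1 and 3.2]. If $F\in\mathscr L_{loc}$, then $F(x,x+t]\sim th(x)$ for all $t>0$. If $F\in\mathscr S_{loc}$, then
$$\lim_{A\to\infty}\limsup_{x\to\infty}\frac1{h(x)}\int_{(A,x-A]}h(x-y)\,F(dy)=0.\tag{3.1}$$

**Lemma 3.1.** *If $F\in\mathscr L_{loc}$ satisfies (1.1), then $F\in\mathscr S_{loc}$.*

**Proof.** We have $G(x,x+t]-EN\,F(x,x+t]=R(x)-R(x+t)=o(h(x))$. Apply (A). ∎

Let $M_n=\max_{i\le n}X_i$ and $M_0=0$. Define
$$T(x,y)=P(S_N>x,\ M_N\le y),\qquad B(x)=T(x,x),$$
$$V(s,y)=\sum_{n\ge1}np_nP(S_{n-1}>s,\ M_{n-1}\le y),\qquad V(s)=V(s,\infty).$$
Put $\Psi(u)=E[(1-u)^N-1+Nu]$ for $0\le u\le1$. Since $\overline G(x)=B(x)+P(M_N>x)$,
$$R(x)=B(x)-\Psi(\overline F(x)),\qquad 0\le\Psi(u)\le au^2,\qquad \Psi(u)\sim au^2\quad(u\to0).\tag{3.2}$$
Moreover,
$$\int_0^\infty V(s)\,ds=2a\mu,\qquad 0\le V(s)-V(s,y)\le2a\overline F(y).\tag{3.3}$$
If $F$ has a density $f$, conditioning on the largest summand gives
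$$B(x)=T(x,y)+\int_0^{x-y}f(x-s)V(s,x-s)\,ds,\qquad0\le y\le x.\tag{3.4}$$

A subscript $f,u,g$ indicates the underlying density, and a subscript $n$ refers to the case $N\equiv n$. The quantity $T_f(x,y)$ depends only on the restriction of $f$ to $[0,y]$, and it increases with that restriction. By coupling,
$$|T_f-T_g|\le EN\,\|f-g\|_1,\qquad |V_f-V_g|\le2a\|f-g\|_1 .$$
We shall also use
$$\int_0^\infty\min(p,qy^{-2})\,dy=2\sqrt{pq}.\tag{3.5}$$
It shows that a positive nonincreasing function $v(x)=o(x^{-2})$ satisfies $\int_x^\infty v=o(\sqrt{v(x)})$.

The next bound is a simple inequality of Fuk–Nagaev type [3].

**Lemma 3.2.** *Let $\phi(x)=E\min\{1,(N/x)^3\}$. Then $T(x,x/4)\le(1+4\mu^3)\phi(x)$, and $\phi(x)=o(x^{-2})$.*

**Proof.** Let $Z$ be the sum of $X_iX_jX_k$ over ordered triples of distinct indices up to $n$. Then $S_n^3\le Z+3M_nS_n^2$, so $Z>x^3/4$ on $\{S_n>x,\ M_n\le x/4\}$. By Markov's inequality this event has probability at most $4(n\mu/x)^3$, which gives the first claim. The second follows by dominated convergence, since $x^2\min\{1,(N/x)^3\}\le N^2$. ∎

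Choose an increasing sequence $w(n)\to\infty$ with $w\ge1$ and $E[w(N)N^2]<\infty$. Put
$$r(x)=E\big[w(N)\min\{1,(N/x)^3\}\big]+(1+x)^{-5/2},\qquad x>0.$$
This function is continuous and decreasing, $x^3r(x)$ increases to infinity, and $\int_0^\infty xr(x)\,dx<\infty$. In particular $r(x)=o(x^{-2})$. Also $\phi=o(r)$, because $\phi(x)\le(j/x)^3+r(x)/w(j)$ for every $j$.

Call a probability density *admissible* if it is positive and continuous on $[0,\infty)$ and asymptotic to a positive multiple of $r$.

**Lemma 3.3.** *An admissible density $f$ is long-tailed and has finite mean. It satisfies $\overline F^2=o(f)$, $B\sim2a\mu f$, and $B_n\sim n(n-1)\mu f$ for each $n\ge2$.*

**Proof.** The first three assertions follow from the properties of $r$ and (3.5). Take $y=x/4$ in (3.4). The first term is $o(f(x))$ by Lemma 3.2. For large $x$ we have $f(x-s)\le65f(x)$ when $s\le3x/4$, so dominated convergence and (3.3) give $B\sim2a\mu f$. The same argument applies to $N\equiv n$, since $x^{-3}=o(r(x))$. ∎

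The following lemma is the main step. We tilt an admissible density exponentially and stop at the first point where the heavy tail of $N$ has raised $B$ by a prescribed amount. A plateau after that point cancels the excess in $R$. A valley just before it exposes the resulting deficit in each $R_n$.

**Lemma 3.4.** *Let $N$ be heavy-tailed and let $f$ be admissible with mean $\mu$. Let $n_0\ge2$, $0<\vartheta<\infty$ and $0<\eta<\min(1,a\vartheta/7)$. For every sufficiently large $L$ there are admissible densities $g=g_\delta$, converging to $f$ uniformly and in $L^1$ as $\delta\downarrow0$, with the following properties for all small $\delta$.*

*(a) $\int_0^\infty x|g(x)-f(x)|\,dx\le\eta/a$.*

*(b) For all $x\ge L$,*
$$\sup_{0\le s\le1}\Big|\frac{g(x-s)}{g(x)}-1\Big|\le\eta,\qquad \sup_{y\ge x}\frac{g(y)}{g(x)}\le2\omega(x),$$
$$\frac{\overline F_g^2(x)}{g(x)}\le\vartheta+\eta,\qquad\Big|\frac{R_g(x)}{g(x)}-2a\mu\Big|\le300\eta .$$

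*(c) At some point $x\ge L$,*
$$\frac{\overline F_g^2(x)}{g(x)}\ge\vartheta-\eta\qquad\text{and}\qquad\frac{B_{n,g}(x)}{g(x)}\le n(n-1)\mu+2\eta\quad(2\le n\le n_0).$$

**Proof.** *Step 1: the constants.* Write $V=V_f$ and $V_n=V_{n,f}$. Put $\eta'=\eta/(1+2a\mu)$ and $\rho=\eta/(a\vartheta)<1$. Fix $A_0\ge1$ with $\int_{A_0}^\infty V\le\eta$. For $\gamma>0$ let
$$W=\gamma^{-1}\log(1/\rho),\qquad\chi(t)=\min\{1,\rho e^{\gamma|t+W|}\}.$$
Then $\chi=1$ outside $(-2W,0)$, and $\chi$ takes its minimum $\rho$ at $-W$.

We have $|\chi(t-s)/\chi(t)-1|\le\min(e^{\gamma s}-1,1/\rho)$. By dominated convergence we may therefore fix $\gamma\le\eta'/(8A_0)$ such that
$$\Big|\int_0^\infty\chi(t-s)V(s)\,ds-2a\mu\chi(t)\Big|\le\eta\chi(t)\qquad\text{for all }t.\tag{3.6}$$
We also require (3.6) with $V_n$ and $n(n-1)\mu$ in place of $V$ and $2a\mu$, for $2\le n\le n_0$.

By Lemma 3.3, every large $L>A_0$ satisfies the following for $y\ge x\ge L$ and $0\le s\le A_0$:
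$$\begin{gathered}B_f(x)<(2a\mu+\eta)f(x),\qquad a\overline F_f^2(x)\le\eta f(x),\qquad f(y)\le2f(x),\\ \Big|\log\frac{f(x-s)}{f(x)}\Big|\le\frac{\eta'}8,\qquad2aA_0\overline F_f(L-A_0)\le\eta .\end{gathered}\tag{3.7}$$
These constants are now fixed. For the rest of the proof $\delta$ is small, and $o$ and $O$ refer to $\delta\to0$, uniformly in the stated ranges of $x$ and $t$.

*Step 2: the density.* Let $u(x)=c_\delta e^{-\delta x}f(x)$ be normalized to a probability density. Then $c_\delta\to1$, $\|u-f\|_1\to0$, and $\overline F_u^2/u\le c_\delta\overline F_f^2/f$.

The continuous function $B_u/u$ is unbounded. Otherwise $\overline G_u\le B_u+EN\,\overline F_u$ would decay exponentially. Then $E[(E_ue^{sX_1})^N]=E_ue^{sS_N}$ would be finite for some $s>0$, although $N$ is heavy-tailed.

Let $z$ be the first point of $[L,\infty)$ at which $B_u/u\ge2a\mu+\eta$. Since $B_u/u\to B_f/f$ locally uniformly, (3.7) gives $z\to\infty$. Thus
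$$B_u(x)\le(2a\mu+\eta)u(x)\quad(L\le x\le z),\qquad\text{with equality at }x=z.\tag{3.8}$$
Put
$$b=u(z),\qquad \ell=\frac23\sqrt{\frac\eta{ab}},\qquad v(x)=\min\{b,\ b(\ell/x)^3+r(x)\}\quad(x\ge z).$$
As $b=o(z^{-2})$, we have $\ell/z\to\infty$. The function $v$ equals $b$ on $[z,\ell]$ and is nonincreasing, while $x^3v(x)$ is nondecreasing. Also $v\ge r$ on $[\ell,\infty)$, since $r(\ell)=o(b)$. By (3.5), $\int_z^\infty\min(b,r)=o(\sqrt b)$. Hence
$$\int_z^\infty v\sim\tfrac32b\ell=\sqrt{\eta b/a},\qquad\int_z^\infty xv(x)\,dx\le\tfrac32b\ell^2+o(1)=\frac{2\eta}{3a}+o(1).\tag{3.9}$$

Define
$$g(x)=\begin{cases}\kappa\,\chi(x-z)\,u(x),&0\le x\le z,\\ \kappa\,v(x),&x>z,\end{cases}$$
where $\kappa$ is the normalizing constant. We call $D=[z-2W,z]$ the valley. Because $\overline F_u(z)=o(\sqrt b)$,
$$1/\kappa=1-\overline F_u(z)+O(b)+\int_z^\infty v=1+(1+o(1))\sqrt{\eta b/a}.$$
So $0<1-\kappa=O(\sqrt b)$, and $g\le u$ on $[0,z]$.

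The density $g$ is admissible and converges to $f$ uniformly and in $L^1$. Dominated convergence on $[0,z]$ and (3.9) give (a). By (a), (3.3) and the uniform convergence $V_g\to V$,
$$\int_0^{A_0}V_g\le2a\mu+o(1),\qquad\int_{A_0}^\infty V_g\le4\eta.\tag{3.10}$$

*Step 3: the first three bounds in (b).* For $x\ge L$ and $0\le s\le A_0$ we have $|\log(g(x-s)/g(x))|\le\eta'/4+(\delta+3/z)A_0$. Consequently
$$|g(x-s)/g(x)-1|\le\eta'.\tag{3.11}$$
For $y\ge x\ge L$ we have $g(y)\le2g(x)/\chi(x-z)\le2\omega(x)g(x)$, because $\omega\ge1/\rho$ on $D$ for small $\delta$.

If $L\le x\le z-2W$, then $\overline F_g(x)\le\overline F_u(x)+\int_z^\infty v$ and $b\le2u(x)$. If $x\ge z$, then by (3.5)
$$\overline F_g(x)\le\int_x^\infty b\min\{1,(\ell/y)^3\}\,dy+\int_x^\infty\min\{v(x),r(y)\}\,dy\le\big(\sqrt{\eta/a}+o(1)\big)\sqrt{v(x)}.$$
With (3.7) and (3.9), these estimates give
$$a\overline F_g^2(x)\le7\eta\,g(x),\qquad x\in[L,\infty)\setminus D.\tag{3.12}$$
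In the valley,
$$g(z+t)/b\to\chi(t),\qquad a\overline F_g^2(z+t)/b\to\eta\qquad(-2W\le t\le0).\tag{3.13}$$
This proves the third bound in (b), and the first bound in (c) at $x=z-W$.

*Step 4: cancellation in the valley.* Fix $A>2W$ and let $-2W\le t\le0$. By (3.3) and (3.4),
$$B_u(z+t)=T_u(z+t,z-A)+b\int_0^{A+t}V(s)\,ds+o(b).$$
Combine this with (3.8) and the fact that $T_u(\cdot,y)$ is nonincreasing. We obtain
$$\eta+o(1)\le\frac{T_u(z,z-A)}b\le\frac{T_u(z+t,z-A)}b\le\eta+\int_{A-2W}^\infty V+o(1).\tag{3.14}$$

Let $\mathcal E=\{S_N>z+t,\ M_N\le z-A\}$, so that $P_u(\mathcal E)=O(b)$. Since $g=\kappa u$ on $[0,z-A]$, we have $P_g(\mathcal E)=E_u[\kappa^N;\mathcal E]$. By the Cauchy–Schwarz inequality and integrability of $N^2$,
$$0\le P_u(\mathcal E)-P_g(\mathcal E)\le(1-\kappa)\big(E_u[N^2;\mathcal E]\,P_u(\mathcal E)\big)^{1/2}=o(b).$$
So (3.14) also holds for $T_g$. Apply (3.4) to $g$, let $\delta\to0$, and then let $A\to\infty$. This gives, uniformly in $t$,
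$$B_g(z+t)/b\to\eta+\int_0^\infty\chi(t-s)V(s)\,ds .$$
On the other hand, $\Psi(\overline F_g(z+t))/b\to\eta$ by (3.13). The two terms $\eta$ cancel in (3.2), and (3.6) yields $|R_g/g-2a\mu|\le2\eta$ on $D$.

For a fixed $n$ there is no such excess. On $\{S_n>z-W\}$ the likelihood ratio of $u$ to $f$ is at most $c_\delta^ne^{-\delta(z-W)}$. Hence, by (3.4) and Lemma 3.3,
$$T_{n,g}(z-W,z-A)\le c_\delta^ne^{-\delta(z-W)}T_{n,f}(z-W,z-A)=b\int_{A-W}^\infty V_n+o(b).$$
Using (3.4) for $g$ and letting $A\to\infty$, we find
$$\limsup_{\delta\to0}\frac{B_{n,g}(z-W)}b\le\int_0^\infty\chi(-W-s)V_n(s)\,ds\le\rho\,\{n(n-1)\mu+\eta\}.$$
This completes (c).

*Step 5: the remainder outside the valley.* By (3.2) and (3.12), it suffices to prove
$$(2a\mu-4\eta)g\le B_g\le(2a\mu+300\eta)g\qquad\text{on }[L,\infty)\setminus D.$$
By (3.3) and (3.7), $\int_0^{A_0}V_g(s,x-s)\,ds\ge2a\mu-3\eta$ for $x\ge L$. The lower bound now follows from (3.4) and (3.11). For $L\le x\le z-2W$, the upper bound follows from $B_g\le B_u$, (3.8) and $\kappa\to1$.

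For $x\ge z$, put $y=z-2W-A_0$ if $x\le\ell$, and $y=x/4$ if $x>\ell$. In the first case $g(x)=\kappa b$, and (3.14) gives $T_g(x,y)\le T_u(z,y)\le(2\eta+o(1))b$. In the second case $g(x)\ge\kappa r(x)$, and Lemma 3.2 gives $T_g(x,y)=o(r(x))$.

In both cases $T_g(x,y)\le3\eta g(x)$, $x-y\ge A_0$, and $g\le65g(x)$ on $[y,x]$. By (3.4), (3.10) and (3.11),
$$\frac{B_g(x)}{g(x)}\le3\eta+(1+\eta')\int_0^{A_0}V_g+65\int_{A_0}^\infty V_g\le2a\mu+300\eta .\qquad∎$$

**Proof of Theorem 2.1.** Choose finite positive numbers $\vartheta_k\to\theta$, and a summable sequence with $0<\eta_k<\min(1,a\vartheta_k/7)$. Let $f_0$ be admissible, and let $x_0=1$.

Given $f_{k-1}$ and $x_{k-1}$, apply Lemma 3.4 with $\vartheta_k$, $\eta_k$, $n_0=k+1$ and some $L=L_k>x_{k-1}+1$. Let $f_k=g_\delta$, and let $x_k$ be the point in (c). Thus $L_k\le x_k<L_{k+1}$.

On a compact subset of $[1,\infty)$, the ratios in (b) and (c) converge uniformly whenever the densities converge uniformly and in $L^1$ to a positive continuous density. We can therefore take $\delta$ so small that:

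* $\|f_k-f_{k-1}\|_1+\|f_k-f_{k-1}\|_\infty\le2^{-k}$;
* $|\log(f_k/f_{k-1})|\le2^{-k}$ on $[0,L_k]$;
* each of these ratios, with $n\le k+1$, changes by at most $2^{-k}$ on $[1,L_k]$.

Then $f_k$ converges to a bounded, positive, continuous density $f$. By (a), its mean $\mu$ is finite and is the limit of the means of $f_k$. On $[L_k,L_{k+1}]$, the ratios for $f$ differ from those for $f_k$ by at most $2^{-k}$.

It follows from (b) that $f$ is long-tailed, so $h\sim f$ and $F\in\mathscr L_{loc}$. It also follows that $h^*=O(\omega h)$, that (1.1) holds, and that $\limsup\overline F^2/h\le\theta$. By (c),
$$\overline F^2(x_k)/h(x_k)\to\theta,\qquad\limsup_{k\to\infty}B_n(x_k)/h(x_k)\le n(n-1)\mu .$$
Now (3.2) with $N\equiv n$ gives $\liminf R_n/h\le n(n-1)(\mu-\theta/2)$. For the reverse inequality, (3.4) and Fatou's lemma give $\liminf B_n/f\ge n(n-1)\mu$, and we use (3.2) again.

Finally, $F\in\mathscr S_{loc}$ by Lemma 3.1. A convolution of bounded long-tailed densities is long-tailed [1, Proposition 5]. Hence $f*f(x)\sim F^{2*}(x,x+1]\sim2f(x)$. ∎

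**Proof of Proposition 2.1.** (1) Suppose that $\overline F^2(x_j)\ge c\,h^*(x_j)$ for some $c>0$ and $x_j\to\infty$. Put $\varepsilon_j=\overline F(x_j)$ and $y_j=c/(2\varepsilon_j)$. Since $\mu<\infty$, we have $y_j/x_j\to\infty$. Also $F(x_j,y_j]\le y_jh^*(x_j)\le\varepsilon_j/2$, so $\overline F(y_j)\ge\varepsilon_j/2$. As $h(y_j)\le\varepsilon_j^2/c$, relations (1.1) and (3.2) give
$$B(y_j)\ge2a\mu h(y_j)+(a/4+o(1))\varepsilon_j^2 .$$

On the other hand, a union bound gives
$$B(y_j)\le T(y_j,y_j/4)+\int_{(y_j/4,y_j]}V(y_j-y)\,F(dy).$$
The first term is $o(\varepsilon_j^2)$ by Lemma 3.2. For a fixed integer $A$, the integral over $(y_j-A,y_j]$ equals $(\int_0^AV+o(1))h(y_j)$. The rest of the integral is at most $h^*(x_j)\sum_{i\ge A}V(i)$. Letting $A\to\infty$, we get $B(y_j)\le2a\mu h(y_j)+o(\varepsilon_j^2)$, a contradiction. The last assertion of (1) now follows from Theorem 1.1(2).

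(2) By Lemma 3.1, $F\in\mathscr S_{loc}$. Write $\varphi*F(x)=\int_{[0,x]}\varphi(x-y)F(dy)$. The recursion $R_n=R_{n-1}*F+(n-1)R_2$ gives
$$R=\sum_{k\ge0}q_k\,R_2*F^{k*},\qquad q_k=E(N-1-k)^+ .$$
The series $Q(\zeta)=\sum q_k\zeta^k$ has radius of convergence greater than one, and $Q(1)=a$. For $|\zeta|\le1$ and $\zeta\ne1$,
$$(1-\zeta)Q(\zeta)=\sum_{k\ge1}P(N>k)(1-\zeta^k)$$
has positive real part. So $1/Q(\zeta)=\sum d_k\zeta^k$ has exponentially decaying coefficients, and $R_2=\sum d_k\,R*F^{k*}$.

Suppose that $\varphi$ is locally of bounded variation, $\varphi\sim2a\mu h$, and $\int_0^\infty\varphi=0$. Then $\varphi*F$ has the same three properties. Indeed, as $x\to\infty$ and then $A\to\infty$, the ranges $y\le A$, $A<y\le x-A$ and $y>x-A$ contribute $2a\mu$, $0$ and $\int_0^\infty\varphi$ to $\varphi*F(x)/h(x)$. The middle range is handled by (3.1). Since $R$ has these properties, $R*F^{k*}\sim2a\mu h$ for each $k$.

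For suitable $C$ and $t$, we have $|R(x)|\le CF(x,x+t]$ for all $x\ge0$. Hence $|R*F^{k*}(x)|\le CF^{(k+1)*}(x,x+t]$. For each $\varepsilon>0$, the local Kesten bound [1, Proposition 4] shows that this is at most $C_\varepsilon(1+\varepsilon)^kh(x)$ for all $k$ and all $x\ge x_\varepsilon$. Dominated convergence gives $R_2/h\to2a\mu/Q(1)=2\mu$. ∎

**Proof of Theorem 2.2.** For $x>2A$, and independent $X,Y$ with distributions $F,H$, put
$$I_{F,H}=P(A<X\le x,\ A<Y\le x,\ X+Y>x)=\int_{(A,x]}H(\max(A,x-y),x]\,F(dy).$$
Then $I_{F,H}=I_{H,F}$, and
$$R_2(x)=2\int_{[0,A]}F(x-y,x]\,F(dy)+I_{F,F}-\overline F^2(x).\tag{3.15}$$
As in [6, Lemma 3.3], a distribution $F\in\mathscr S_{loc}$ with finite mean therefore belongs to $\mathscr S_2$ exactly when $I_{F,F}-\overline F^2=o(h)$. Here and below, $x\to\infty$ first and then $A\to\infty$. A distribution $H$ locally equivalent to $F$ has finite mean and lies in $\mathscr S_{loc}$ by (B), so the criterion applies to it.

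(1) Let $\overline F^2=O(h)$, and let $H$ be locally equivalent to $F$ with constant $K$. The convergences $F(x,x+t]/h(x)\to t$ and $H(x,x+t]/h(x)\to Kt$ are uniform on $1\le t\le2$, by monotonicity. Thus, given $\varepsilon>0$, for large $A$ we have $|H(p,q]/(KF(p,q])-1|\le\varepsilon$ whenever $p\ge A$ and $q\ge p+1$.

Applying this twice shows that $I_{H,H}/(K^2I_{F,F})$ lies between $(1-\varepsilon)^2$ and $(1+\varepsilon)^2$. So does $\overline H^2/(K^2\overline F^2)$. Since $I_{F,F}\le R_2+\overline F^2=O(h)$ uniformly in $A$,
$$I_{H,H}-\overline H^2=K^2(I_{F,F}-\overline F^2)+o(h).\tag{3.16}$$
Hence $H\in\mathscr S_2$.

Conversely, let $\limsup\overline F^2/h=\infty$. Choose successively $1=y_0<x_1<y_1<x_2<\cdots$ so that $x_k>2y_{k-1}$ and
$$\overline F^2(x_k)\ge k^2h(x_k),\qquad\int_{[0,y_{k-1}]}F(x_k-y,x_k]\,F(dy)\le2\mu h(x_k),\qquad\overline F(y_k)\le\tfrac12\overline F(x_k).$$
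Let $H(dx)=K\{1+\sum_kk^{-1}\mathbf 1_{(x_k,y_k]}(x)\}F(dx)$, where $K$ normalizes $H$. This distribution is locally equivalent to $F$.

For $x=x_k$ and $A=y_{k-1}$ we have $I_{H,H}=K^2I_{F,F}$ and $\overline H^2(x_k)\ge K^2(1+1/k)\overline F^2(x_k)$. By (3.15),
$$\overline{H^{2*}}(x_k)-2\overline H(x_k)\le K^2\{R_2(x_k)+(16\mu-k)h(x_k)\}.$$
This is negative for large $k$, so $H\notin\mathscr S_2$.

(2) Put $e=\overline H-K\overline F$. For $U=F$ or $U=H$,
$$I_{U,H}-KI_{U,F}=\int_{(A,x]}\{e(\max(A,x-y))-e(x)\}\,U(dy).$$
For large $A$, its absolute value is at most a constant times
$$\int_{(A,x-A]}h(x-y)\,U(dy)+h(A)U(x-A,x]+h(x)\overline U(A).$$
This is $o(h)$, by (3.1) for $U$ and because $Ah(A)\to0$. Also $\overline H^2-K^2\overline F^2=e(\overline H+K\overline F)=o(h)$. So (3.16) holds again. ∎

**Proof of Theorem 2.3.** *Step 1: the density.* Let $\ell_0$ be a large constant. Successively put $\lambda_k=\ell_{k-1}^{-16}$, and choose $\ell_k\ge\lambda_k^{-100}$ so that $\omega\ge\lambda_k^{-2}$ on $[\ell_k^{0.85},\infty)$. Set
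$$\beta_k=\tfrac43\sqrt{2\pi\lambda_k},\qquad\rho_k=\lambda_k^{2/3},\qquad b_k=\tfrac49\beta_k\ell_k^{-2},\qquad m_k=\tfrac32b_k\ell_k=\sqrt{\beta_kb_k}.$$
Note that $\rho_k=o(\beta_k)$ and $\beta_k=o(\sqrt{\rho_k})$. Define
$$v_0(x)=x^{-5/2},\qquad v_k(x)=b_k\min\{1,(\ell_k/x)^3\}\quad(k\ge1),\qquad v=\max_{k\ge0}v_k .$$

For $k\ge1$ we have $\int_0^\infty v_k=m_k$ and $\int_0^\infty xv_k(x)\,dx=\frac23\beta_k$. The set $\{v_k>v_0\}$ is the interval $(b_k^{-2/5},b_k^2\ell_k^6)$. It contains $[\ell_k^{0.81},\ell_k^{1.9}]$ and lies in $[\ell_k^{0.8},\ell_k^2]$, so these intervals are disjoint. The function $v$ is nonincreasing and is $o(x^{-2})$, and $x^3v(x)$ is nondecreasing. Moreover $v=b_k$ on $[\ell_k^{0.81},\ell_k]$.

Let $D_k=[\ell_k^{0.85},\ell_k^{0.9}]$, and put
$$\psi_k(x)=\min\{1,\ell_k^{-0.85}\operatorname{dist}(x,\mathbb R\setminus D_k)\},\qquad\chi(x)=1-\sum_{k\ge1}(1-\rho_k)\psi_k(x)\cos\lambda_kx .$$
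Define $f=\chi v$ on $[1,\infty)$. Its mass there is at most $\frac23+2\sum m_k<1$, and we spread the remaining mass uniformly on $[0,1)$. The mean is finite because $\sum\beta_k<\infty$.

On $D_k$ we have $\rho_k\le\chi\le2$, and $\chi$ has Lipschitz constant at most $2\lambda_k=o(\rho_k)$. So $f$ is long-tailed and $h\sim f$. For $y\ge x\ge1$ we have $f(y)\le2f(x)/\chi(x)\le2\omega(x)f(x)$, so $h^*=O(\omega h)$. The definition also gives
$$\begin{aligned}\overline F(s)&=\tfrac23s^{-3/2}+O(m_k)&&(s\ge\ell_{k-1}^2),\\ \overline F(s)&=m_k\{1+O(\ell_k^{-0.1})\}&&(\tfrac12\ell_k^{0.85}\le s\le\ell_k^{0.9}).\end{aligned}\tag{3.17}$$

*Step 2: an expansion on $D_k$.* For fixed $c>0$ put $\Gamma_c(x)=\int_0^{x/2}f(x-s)\overline F(s/c)\,ds$. Splitting according to which of $X_1$ and $cX_2$ exceeds $x/2$ gives
$$P(X_1+cX_2>x)-\overline F(x)-\overline F(x/c)=\Gamma_c(x)+\Gamma_{1/c}(x/c)-\overline F\Big(\frac x2\Big)\overline F\Big(\frac x{2c}\Big).\tag{3.18}$$
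Let $x\in D_k$. We drop the index $k$, and all estimates are uniform in $x$ as $k\to\infty$. Since $v=b$ on $[x/2,x]$,
$$\Gamma_c(x)=(c\mu+o(1))f(x)+b\int_0^{x/2}\{\chi(x-s)-\chi(x)\}\overline F(s/c)\,ds .$$

In the last integral, first replace $\overline F(s/c)$ by $\frac23(s/c)^{-3/2}$. On $s\le c\ell_{k-1}^2$ the Lipschitz bound gives an error $O(\lambda\ell_{k-1}^4)=O(\lambda^{3/4})$. On the remaining range, (3.17) gives an error $O(m\ell^{0.9})=O(\ell^{-0.1})$. Next replace $\psi(x-s)$ by $\psi(x)$ and extend the integral to infinity. The error is
$$O\Big(\int_0^\infty\min(1,s\ell^{-0.85})s^{-3/2}\,ds\Big)=O(\ell^{-0.425}).$$
All these errors are $o(\rho)$. We have
$$\int_0^\infty(1-\cos\lambda s)\,\tfrac23s^{-3/2}ds=\int_0^\infty\sin(\lambda s)\,\tfrac23s^{-3/2}ds=\frac\beta2 .$$
With $\alpha=(1-\rho)\psi(x)$, the integral in the formula for $\Gamma_c$ therefore equals
$$\tfrac12c^{3/2}\beta\,(\alpha\cos\lambda x-\alpha\sin\lambda x)+o(\rho).$$

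Here $\alpha\cos\lambda x=1-\chi(x)$. Also $\alpha^2\sin^2\lambda x\le1-\alpha^2\cos^2\lambda x\le2\chi(x)$, so $|\alpha\sin\lambda x|\le\chi(x)\sqrt{2/\rho}$. As $\beta=o(\sqrt\rho)$ and $f(x)\ge\rho b$, we obtain
$$\Gamma_c(x)=(c\mu+o(1))f(x)+\tfrac12c^{3/2}\beta b .$$
If $x$ and $x/c$ both lie in $D_k$, the product of tails in (3.18) is $\beta b+o(\rho b)$ by (3.17). So (3.18) equals
$$(c\mu+o(1))f(x)+(c^{-1}\mu+o(1))f(x/c)+\tfrac12\big(c^{3/4}-c^{-3/4}\big)^2\beta_kb_k.\tag{3.19}$$

*Step 3: $F\in\mathscr S_2$.* For $c=1$, (3.19) gives $R_2\sim2\mu f$ on $\bigcup D_k$. For large $x$ outside this set we have $f(x)=v(x)$, and $f(x-s)\le16f(x)$ for $s\le x/2$. Hence $\Gamma_1(x)\sim\mu f(x)$ by dominated convergence, while $\overline F^2(x/2)=o(v(x))$ by (3.5). Thus $R_2\sim2\mu h$ along all $x\to\infty$. Lemma 3.1 with $N\equiv2$ gives $F\in\mathscr S_{loc}$, so $F\in\mathscr S_2$.

*Step 4: assertions (1) and (3).* Fix $c$ and let $j=\lceil\lambda\ell^{0.87}\rceil$. By Dirichlet's approximation theorem there is an integer $1\le q\le1/\lambda$ such that $qj/c$ is within $\lambda$ of an integer. Put $x=2\pi qj/\lambda$. Then $\ell^{0.87}\le x\le13\ell^{0.88}$, so $\psi(x)=\psi(x/c)=1$ for large $k$.

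It follows that $f(x)=\rho b$ and $f(x/c)\le(\rho+2\pi^2\lambda^2)b$, whereas $\overline F^2(x)\sim\beta b$. Since $\beta/\rho\to\infty$, this proves (1), and (3.19) proves (3).

*Step 5: assertion (2).* Let $\tau_k=\lambda_k^{1/12}$, and choose $t_k\in[\ell_k^{0.87},2\ell_k^{0.87}]$ with $\lambda_kt_k\in4\pi\mathbb Z$. The interval $J_k=[t_k/2,t_k]$ consists of whole periods of $\cos\lambda_kx$, and $\psi_k=1$ on it. Define
$$\tilde f(x)=f(x)+\sum_{k\ge1}\tau_kb_k(\cos\lambda_kx-\cos2\lambda_kx)\mathbf 1_{J_k}(x).$$
Since $|\cos y-\cos2y|\le3(1-\cos y)$, we have $|\tilde f/f-1|\le4\tau_k<1$ on $J_k$. So $\tilde f$ is a probability density and $\tilde f\sim f$. Let $H$ be its distribution.

The difference $\overline H-\overline F$ vanishes outside $\bigcup J_k$. On $J_k$ it satisfies $|\overline H-\overline F|\le2b_k/\lambda_k\le2\omega f$. In particular $\overline H$ also satisfies (3.17).

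For $0\le s\le t_k/2$,
$$\frac{\tilde f(t_k-s)-\tilde f(t_k)}{b}=(1-\rho-\tau)(1-\cos\lambda s)+\tau(1-\cos2\lambda s).$$
The computation of Step 2, with the same error bounds, now gives
$$\overline{H^{2*}}(t_k)-2\overline H(t_k)=\beta b\,(1-\rho-\tau+\sqrt2\,\tau)-\beta b+O(\rho b)=(\sqrt2-1)\tau\beta b+O(\rho b).$$
But $H(t_k,t_k+1]\sim\rho b$, and $\tau\beta/\rho$ is a constant multiple of $\lambda^{-1/12}$, which tends to infinity. Hence $H\notin\mathscr S_2$. ∎
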